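\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathrsfs,bm,enumerate}
\usepackage[margin=2.2cm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\hw}{\widehat\omega}
\newcommand{\bq}{\mathbf q}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bl}{\boldsymbol\lambda}
\newcommand{\qid}{\mathbf q^{\mathrm{ideal}}}
\newcommand{\pws}{p^{\mathrm{ws}}}
\newcommand{\uin}{u^{\mathrm{in}}}
\newcommand{\X}{\mathcal X_9}
\newcommand{\Vm}{\mathcal V_\varepsilon^m}
\newcommand{\Fm}{\mathfrak F_\varepsilon^m}
\newcommand{\Ob}{\mathcal O_M^\varepsilon}
\newcommand{\Te}{\mathcal T^\varepsilon}
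\newcommand{\Rc}{\mathcal R^\varepsilon}
\newcommand{\Ab}{\widetilde{\mathcal A}_b}
\newcommand{\tR}{\widetilde R}
\newcommand{\Gt}{G_{\mathrm{tr}}}
\newcommand{\Mo}{\mathsf M}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Div}{div}

\title{\textbf{A Short Proof of the Finite-Time Tracking Theorem\\ for Resonant Bubble Clusters}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the theorem of Mukherjee and Sini on tracking finitely many acoustic modes by clusters of high-contrast bubbles of size $\eps$. The setting is theirs: the time interval and the number of bubbles are fixed, the clusters are tuned to the modes, the cluster and transducer positions satisfy rank conditions, and the sources have slow envelopes vanishing to order $m\ge10$ at the initial time. We also use their control.

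\medskip\noindent
An energy and duality argument replaces the Foldy--Lax approximation theorem. Two contour integrals give the collective resonant block explicitly. Taylor's formula then replaces the analysis of the realization error. In the envelope norm of the original statement, the tracking error improves from $O(\eps^\gamma)$, with $\gamma<2/3$, to $O(\eps^{m+1})$.

\medskip\noindent
This exponent is optimal. It expresses that the target and the response are both small relative to that norm, and it is not a bound on the relative error. For the delayed point-interaction model, we show in addition that the same control realizes the prescribed sources asymptotically on intervals of length $T/\eps$.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Tracking of Acoustic Modes by Bubble Clusters}

The purpose of this paper is to simplify the proof of the tracking theorem of Mukherjee and Sini \cite[Theorem~2.7]{MS}. In that theorem, a fixed number of gas bubbles of size $\eps$ form clusters of diameter $O(\eps^p)$ in a bounded region $\Omega\subset\R^3$. They are excited by transducers outside $\Omega$. The projection of the scattered pressure on finitely many Dirichlet modes of $\Omega$ is asked to follow a given trajectory on a fixed interval $[0,T]$. The admissible trajectories are driven by packets $e^{i\omega t}F(\eps t)$ whose envelopes are flat at zero. Under a tuning condition and two rank conditions, the theorem exhibits a control and bounds its cost and its error by a $C^{m+1}$ norm of the envelopes.

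Several neighboring problems have been considered. Optimal control of a reduced model of the same actuators is studied in \cite{MSopt}, the states reachable by ideal point sources are characterized in \cite{AS}, and a parabolic counterpart is treated in \cite{MRS}. We know of no proof of the tracking theorem other than the original one.

\subsection{Asymptotic Models and the Existing Proof}

The monopole response of a bubble near its Minnaert frequency is analyzed in \cite{AFGLZ}; see \cite{LS} for the time domain. For several bubbles, the Foldy--Lax expansions of \cite{MScav,MSeff} approximate the scattered wave by retarded monopoles whose amplitudes solve a system with delays. A Laplace-transform treatment of that system is given in \cite{MSfa}.

The proof in \cite{MS} starts from these expansions and moves each monopole to the center of its cluster. It reduces the transfer matrix by a Schur complement, factors the result by solving a nonlinear matrix equation, and extracts a rational block by dividing matrix power series on both sides. The control inverts this block. Its error is split into four terms, which are estimated and then propagated through the modal equation.

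\subsection{Proof Framework: From Size Estimates to Tracking}

Our argument has three steps. Below, $\|\cdot\|_{\Vm}$ is the envelope norm of \cite{MS}.

\medskip\noindent
\textit{Step 1. The gain is $O(\eps)$.} The bubbles have volume $O(\eps^3)$, and the coefficients of the wave equation are $O(\eps^{-2})$ inside them. A field that is bounded together with its gradient therefore has energy norm $O(\eps^{1/2})$ on the bubbles. By duality, each modal coefficient of the scattered wave is bounded by a product of two such norms. No expansion of the wave is required. We use here the coercivity identity of Bamberger and Ha Duong \cite{BH} and the Aubin--Nitsche duality device \cite[Section~3.2]{Ci}.

\medskip\noindent
\textit{Step 2. The control has coefficients $O(\eps^{-1})$.} The matrices of the resonant block are explicit functions of two contour moments, and a single Neumann series estimates them all. Recovering the singular part of an inverse matrix function from its moments is a known idea. It is associated with Keldysh's theorem and underlies Beyn's method \cite{Be,BEG}. We prove the case we need directly.

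\medskip\noindent
\textit{Step 3. The source is $O(\eps^{m+1})$.} Only the part $[0,\eps T]$ of an envelope is sampled. By flatness, the source $\bq$ and its first $m+1$ derivatives are $O(\eps^{m+1})\|\bq\|_{\Vm}$. The control is thus $O(\eps^m)\|\bq\|_{\Vm}$, and both the response and the target are $O(\eps^{m+1})\|\bq\|_{\Vm}$.

\medskip
The undifferentiated inequality of Step~3 appears in \cite{MS}, in the discussion of amplitude normalization, with the warning that a vanishing relative error does not follow from the theorem. Our observation is that its differentiated form, together with Steps~1 and~2, proves the error estimates. We retain from \cite{MS} the construction of the ideal source, the formula for the control, the comparison with a conservative block-diagonal matrix, and the use of positive Perron vectors for conditioning. What we need of these is proved below. The external results used are the Perron--Frobenius theorem and standard existence and regularity facts for linear equations.

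Step~3 also shows that the fixed-time error bounds, in \cite{MS} and here, are satisfied by the zero control. We therefore add, after the proof, an estimate for the delayed model on $[0,T/\eps]$, where the zero control fails and the resonant control succeeds.

\section{Mathematical Formulation and Main Result}

\subsection{Geometry and Function Spaces}

Fix $T>0$ and a bounded connected $C^{1,1}$ domain $\Omega\subset\R^3$. The background has bulk modulus $\kappa_c$, density $\rho_c$ and sound speed $c_0=(\kappa_c/\rho_c)^{1/2}$. Select distinct Dirichlet frequencies $\hw_1,\dots,\hw_L$ of $-c_0^2\Delta$ in $\Omega$, called the carriers. The sum $H_M$ of their eigenspaces has a real orthonormal basis $\psi_1,\dots,\psi_n$, with
\[
 -c_0^2\Delta\psi_k=\omega_k^2\psi_k,\qquad
 \psi_k\in H^2(\Omega)\cap H_0^1(\Omega)\subset L^\infty(\Omega).
\]
Put $\Lambda_M=\diag(\omega_k^2)$, and let $P_{I_M}$ be the $L^2$ projection onto $H_M$.

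We fix transducer positions $x_1^{\rm tr},\dots,x_{M_{\rm tr}}^{\rm tr}\notin\overline\Omega$ and $N=Ln$ cluster centers $y_\alpha\in\Omega$. The clusters are divided into banks $\mathcal N_1,\dots,\mathcal N_L$ of $n$ clusters each. We write $\tau(\alpha)=\ell$ for $\alpha\in\mathcal N_\ell$, and $J_\ell:\CC^n\to\CC^N$ for the coordinate inclusion of $\mathcal N_\ell$. The bubbles are $D_i=z_i+\eps B_i$, $1\le i\le M$, with fixed bounded shapes $B_i$, and $D$ is their union. Cluster $\alpha$ consists of the bubbles with $i\in\mathcal I_\alpha$, where $|\mathcal I_\alpha|\ge2$. The pressure is observed outside the bubbles through
\[
 \Ob v=\sum_{k=1}^n\Big(\int_{\Omega\setminus\overline D}v\,\psi_k\,dx\Big)\psi_k .
\]

The norm $\|\cdot\|_{C^k}$ is the sum of the suprema on $[0,T]$ of the derivatives of order at most $k$. We denote by $C_+^k$ the functions in $C^k([0,T])$ whose derivatives of order at most $k$ vanish at $0$, and we extend them by zero to negative times. The controls belong to $\X=C_+^9([0,T];\CC^{M_{\rm tr}})$.

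Throughout, $\eps$ is sufficiently small. The positive constants $c,C$ depend only on $T$, on the order $m$ below, and on the fixed data and bounds in the assumptions.

\subsection{The Physical, Delayed and Ideal Models}

\begin{assumption}[Materials]\label{a:mat}
The coefficients $(\kappa,\rho)$ equal $(\kappa_c,\rho_c)$ outside $D$ and $\eps^2(\overline\kappa_i,\overline\rho_i)$ in $D_i$, where $c\le\overline\kappa_i,\overline\rho_i\le C$. These numbers may depend on $\eps$.
\end{assumption}

\begin{assumption}[Two scales]\label{a:geo}
Let $0<p<1$ and $h=\eps^{1-p}$. The bubbles and the centers lie in $\Omega$ at distance at least $c$ from $\partial\Omega$, and $|z_i-y_\alpha|\le C\eps^p$ for $i\in\mathcal I_\alpha$. For $i\ne j$, the distance $d_{ij}=|z_i-z_j|$ lies in $[c\eps^p,C\eps^p]$ within a cluster and in $[c,C]$ between clusters.
\end{assumption}

\begin{definition}[Physical field]
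A control $\bl\in\X$ produces the incident wave
\[
 \uin(x,t)=\sum_j\frac{\rho_c\,\lambda_j(t-|x-x_j^{\rm tr}|/c_0)}{4\pi|x-x_j^{\rm tr}|}.
\]
The total pressure starts from rest and solves $\kappa^{-1}\partial_t^2u-\Div(\rho^{-1}\nabla u)=\sum_j\lambda_j\delta_{x_j^{\rm tr}}$ weakly in $\R^3$, which includes the transmission conditions. That is, $p^\eps=u-\uin$ is the finite-energy solution, with zero initial data, of
\begin{equation}\label{eq:sc}
 \kappa^{-1}\partial_t^2p^\eps-\Div(\rho^{-1}\nabla p^\eps)
 =-(\kappa^{-1}-\kappa_c^{-1})\partial_t^2\uin+\Div\big((\rho^{-1}-\rho_c^{-1})\nabla\uin\big).
\end{equation}
\end{definition}

The right side is supported in $\overline D$ and is a $C_+^7$ function of time with values in $H^{-1}(\R^3)$. Existence and uniqueness are therefore standard \cite[Chapter~3]{LM}.

\begin{definition}[Delayed model]
Let $\widetilde C_i=\rho_c|B_i|/\overline\kappa_i$. Let $d_i$ be the inverse square of the Minnaert frequency of $D_i$, which is a positive shape constant times $\rho_c/\overline\kappa_i$. The amplitudes $Y_i$ vanish for $t\le0$ and solve
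\begin{equation}\label{eq:delay}
 d_i\ddot Y_i(t)+Y_i(t)+\sum_{j\ne i}\frac{\eps\widetilde C_j}{4\pi d_{ij}}\ddot Y_j(t-d_{ij}/c_0)=\partial_t^2\uin(z_i,t).
\end{equation}
The realized cluster sources are $\Te\bl=\eps B_{\rm out}\Ab\mathbf Y$, where $\Ab=-\diag(\widetilde C_i)$ and $(B_{\rm out}\xi)_\alpha=\sum_{i\in\mathcal I_\alpha}\xi_i$.
\end{definition}

Note that $c\le d_i,\widetilde C_i\le C$. Put
\[
 G_s(x,y)=\frac{\rho_c\,e^{-s|x-y|/c_0}}{4\pi|x-y|},\qquad
 \Gt(s)=\big(G_s(z_i,x_j^{\rm tr})\big)_{i,j},\qquad
 \widetilde G_{\rm tr}(s)=\big(G_s(y_\alpha,x_j^{\rm tr})\big)_{\alpha,j}.
\]
After division by $s^2$, the Laplace transform of \eqref{eq:delay} is $Z(s)\widehat{\mathbf Y}=\Gt(s)\widehat\bl$, where
\begin{equation}\label{eq:Z}
 Z_{ii}(s)=s^{-2}+d_i,\qquad
 Z_{ij}(s)=\frac{\eps\widetilde C_j}{4\pi d_{ij}}e^{-sd_{ij}/c_0}\quad(i\ne j).
\end{equation}
The transfer matrix $H_b$ of \cite{MS} is $\eps\Ab Z^{-1}$.

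\begin{definition}[Ideal field]
For a causal source $\bq$ with values in $\CC^N$, set
\[
 \pws[\bq](x,t)=\sum_\alpha\frac{q_\alpha(t-|x-y_\alpha|/c_0)}{4\pi|x-y_\alpha|},
 \qquad
 (\mathcal B\bq)_k=\int_{\partial\Omega}\pws[\bq]\,\partial_\nu\psi_k\,dS .
\]
The source-to-mode map is $\mathscr C=C_M-\mathcal B$, where $C_M=(\psi_k(y_\alpha))_{k,\alpha}$. The effective field of a control is $p^{{\rm eff},\eps}=\pws[\Te\bl]$.
\end{definition}

\subsection{Tuning, Rank Conditions and the Collective Block}

For each cluster, let
\[
 K_\alpha=\Big(\frac{(1-\delta_{ij})\widetilde C_j}{4\pi\eps^{-p}d_{ij}}\Big)_{i,j\in\mathcal I_\alpha},
\]
with zero diagonal. Conjugation by $\diag(\widetilde C_j^{1/2})$ turns $K_\alpha$ into a real symmetric matrix with zero diagonal and other entries in $[c,C]$. Such matrices form a compact set. On this set the largest eigenvalue is simple and has a positive unit eigenvector \cite[Theorem~8.4.4]{HJ}, and both depend continuously on the matrix. We obtain the following uniform property.
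\begin{itemize}
\item[(P)] $K_\alpha$ has real eigenvalues and an eigenbasis with condition number at most $C$. Its largest eigenvalue $\mu_\alpha$ is simple and exceeds the others by at least $g>0$. It has right and left eigenvectors $v_\alpha,w_\alpha$ for $\mu_\alpha$ with entries in $[c,C]$ and $w_\alpha^\top v_\alpha=1$.
\end{itemize}
Fix any such vectors and extend them by zero to $\CC^M$. Let $V_{0,\ell},W_{0,\ell}\in\R^{M\times n}$ have the columns $v_\alpha$ and $w_\alpha$, $\alpha\in\mathcal N_\ell$. Then $W_{0,\ell}^\top V_{0,\ell}=I$. Write $s_\ell=i\hw_\ell$.

\begin{assumption}[Accessibility]\label{a:acc}
For every $\ell$, $\widetilde G_{\rm tr}(s_\ell)\widetilde G_{\rm tr}(s_\ell)^*\succeq cI_N$.
\end{assumption}

\begin{assumption}[Tuning]\label{a:tun}
For every $\alpha$ and $i\in\mathcal I_\alpha$, $|d_i+h\mu_\alpha-\hw_{\tau(\alpha)}^{-2}|\le C\eps$.
\end{assumption}

\begin{assumption}[Banks]\label{a:bank}
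For every $\ell$, the $n\times n$ matrix $C_MJ_\ell$ satisfies $\sigma_{\min}(C_MJ_\ell)\ge c$.
\end{assumption}

With $\tau_\partial=\min_\alpha\dist(y_\alpha,\partial\Omega)/c_0$, define
\begin{equation}\label{eq:L}
 L_\ell=J_\ell(C_MJ_\ell)^{-1},\qquad
 \mathscr L_\ell=L_\ell\sum_{k=0}^{\lfloor T/\tau_\partial\rfloor}(\mathcal BL_\ell)^k .
\end{equation}
Let $\Delta_\ell$ be the closed disc $|s-s_\ell|\le rh$, where $r>0$ is any sufficiently small constant.

\begin{definition}[Collective block]\label{d:block}
A collective block at $s_\ell$ consists of $V_\ell,W_\ell\in\CC^{M\times n}$ and $S_\ell,R_\ell\in\CC^{n\times n}$ such that $W_{0,\ell}^\top V_\ell=W_\ell^\top V_{0,\ell}=I$, the spectrum of $S_\ell$ lies in the interior of $\Delta_\ell$, and
\begin{equation}\label{eq:block}
 \eps Z(s)^{-1}-V_\ell(sI-S_\ell)^{-1}R_\ell W_\ell^\top
\end{equation}
extends holomorphically to a neighborhood of $\Delta_\ell$. Its output and input matrices are
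\[
 C_\ell^\eps=B_{\rm out}\Ab V_\ell,\qquad B_\ell^\eps=W_\ell^\top\Gt(s_\ell).
\]
\end{definition}

These are the normalizations of the block in \cite[Proposition~5.1]{MS}. We shall prove uniqueness as well as existence, so our matrices are the ones used there.

\subsection{Admissible Profiles and Main Result}

\begin{definition}[Slow envelopes]
The space $\Vm$ consists of the sources $q_\alpha(t)=e^{i\hw_{\tau(\alpha)}t}Q_\alpha(\eps t)$ with specified envelopes $Q_\alpha\in C^{m+1}([0,T])\cap C_+^m$. The space $\Fm$ consists of the tuples $\bm f=(f_1,\dots,f_L)$, where $f_\ell(t)=e^{i\hw_\ell t}F_\ell(\eps t)$ with specified envelopes $F_\ell\in C_+^{m+1}([0,T];\CC^n)$. The norms are
\[
 \|\bq\|_{\Vm}=\sum_\alpha\|Q_\alpha\|_{C^{m+1}},\qquad
 \|\bm f\|_{\Fm}=\sum_\ell\|F_\ell\|_{C^{m+1}} .
\]
The envelopes may depend on $\eps$ in any way, for instance through an amplitude factor.
\end{definition}

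\begin{theorem}[Projected pressure tracking]\label{thm:main}
Let $T>0$ and $m\ge10$ be fixed, and let Assumptions~\ref{a:mat}--\ref{a:bank} hold. For all sufficiently small $\eps$, we have the following.
\begin{enumerate}[(i)]
\item \textup{Field decomposition.} For every $\bl\in\X$,
\[
 \sup_{t\le T}\|\Ob p^\eps(t)-P_{I_M}p^{{\rm eff},\eps}(t)\|_{H^1(\Omega)}\le C\eps\|\bl\|_{\X}.
\]
\item \textup{Right inverse.} For every $\ell$, $C_MJ_\ell$ has rank $n$, $\mathscr C\mathscr L_\ell=I$ on $[0,T]$, and $\mathscr L_\ell$ takes its values in $\operatorname{Ran}J_\ell$.
\item \textup{Conditioning.} There is a unique collective block at each $s_\ell$. The matrix $R_\ell$ is invertible, $C_\ell^\eps$ is injective, $B_\ell^\eps$ is surjective, and the Moore--Penrose inverses satisfy $\|(C_\ell^\eps)^\dagger\|+\|(B_\ell^\eps)^\dagger\|\le C$.
\item \textup{Realization.} For $\bq\in\Vm$, the control
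\begin{equation}\label{eq:control}
 \Rc\bq=\sum_\ell(B_\ell^\eps)^\dagger R_\ell^{-1}(\partial_t-S_\ell)(C_\ell^\eps)^\dagger J_\ell J_\ell^*\bq
\end{equation}
belongs to $\X$, and
\[
 \|\Rc\bq\|_{\X}+\|\Rc\bq\|_{W^{2,\infty}(0,T)}\le C\eps^m\|\bq\|_{\Vm},\qquad
 \|\Te\Rc\bq-\bq\|_{L^\infty(0,T)}\le C\eps^{m+1}\|\bq\|_{\Vm}.
\]
\end{enumerate}
Further, let $p_r=\sum_k(\mathbf p_r)_k\psi_k$, where $\mathbf p_r(0)=\dot{\mathbf p}_r(0)=0$ and $\ddot{\mathbf p}_r+\Lambda_M\mathbf p_r=\sum_\ell f_\ell$ for some $\bm f\in\Fm$. Then $\qid=c_0^{-2}\sum_\ell\mathscr L_\ell f_\ell$ belongs to $\Vm$, and
\begin{equation}\label{eq:ideal}
 \|\qid\|_{\Vm}\le C\|\bm f\|_{\Fm},\qquad
 c_0^2\mathscr C\qid=\ddot{\mathbf p}_r+\Lambda_M\mathbf p_r,\qquad
 P_{I_M}\pws[\qid]=p_r .
\end{equation}
The control $\bl^\eps=\Rc\qid$ obeys the cost bound in (iv), and its scattered field satisfies
\begin{equation}\label{eq:track}
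 \sup_{t\le T}\|\Ob p^\eps(t)-p_r(t)\|_{H^1(\Omega)}\le C\eps^{m+1}\|\qid\|_{\Vm}.
\end{equation}
\end{theorem}

This contains \cite[Theorem~2.7]{MS}. The hypotheses there imply ours, and \eqref{eq:control} is the control of \cite[Proposition~6.5]{MS}. The factors stated there are $\eps^\mu+\eps^p$ in (i), $1$ and $\eps+\eps^p$ in (iv), and $\eps^{\min\{\mu,p\}}$ in \eqref{eq:track}, where $\mu>0$ is the Foldy--Lax exponent. Each is at least as large as ours, whatever the value of $\mu$. We do not need the restriction $p<2/3$ or the smallness conditions of the Foldy--Lax theorem.

\subsection*{Organisation of the paper}

Section~\ref{s:ideal} treats the ideal sources. Section~\ref{s:gain} bounds the responses of the delayed and physical models, and Section~\ref{s:block} computes the collective block. The proof of Theorem~\ref{thm:main} ends in Section~\ref{s:proof}. Section~\ref{s:extra} contains two complements on which the proof does not depend.

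\section{Exact Tracking by Ideal Sources}\label{s:ideal}

This section follows \cite[Propositions~2.4 and~2.5]{MS}.

\begin{proposition}\label{p:ideal}
Under the hypotheses of Theorem~\ref{thm:main}, assertion (ii) holds, $\qid\in\Vm$, and \eqref{eq:ideal} holds.
\end{proposition}

\begin{proof}
The rank is given by Assumption~\ref{a:bank}. Since $\partial_\nu\psi_k\in L^2(\partial\Omega)$, the operator $\mathcal B$ is convolution in time with a finite matrix measure supported in $[\tau_\partial,\infty)$. Hence $(\mathcal BL_\ell)^k=0$ on $[0,T]$ for $k>T/\tau_\partial$. As $\mathscr CL_\ell=I-\mathcal BL_\ell$, the sum in \eqref{eq:L} telescopes and gives $\mathscr C\mathscr L_\ell=I$.

By \eqref{eq:L}, $\mathscr L_\ell$ is convolution with a matrix measure $\eta_\ell$ on $[0,\infty)$ whose total variation is at most $C$ and whose columns lie in $\operatorname{Ran}J_\ell$. Thus
\[
 (\mathscr L_\ell f_\ell)(t)=e^{i\hw_\ell t}\bQ_\ell(\eps t),\qquad
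 \bQ_\ell(\sigma)=\int e^{-i\hw_\ell a}\,\eta_\ell(da)\,F_\ell(\sigma-\eps a).
\]
Here $\bQ_\ell\in C_+^{m+1}$ and $\|\bQ_\ell\|_{C^{m+1}}\le C\|F_\ell\|_{C^{m+1}}$. This proves everything except the last identity in \eqref{eq:ideal}.

For $\bq\in C_+^2$, the field $\pws[\bq]$ solves the free wave equation away from the $y_\alpha$. Apply Green's formula to this field and $\psi_k$ on $\Omega$ with small balls around the $y_\alpha$ removed. As the radii shrink, the spheres contribute $\sum_\alpha q_\alpha\psi_k(y_\alpha)$, while $\partial\Omega$ contributes $-(\mathcal B\bq)_k$. So the coefficient vector $\mathbf p$ of $P_{I_M}\pws[\bq]$ satisfies
\[
 \ddot{\mathbf p}+\Lambda_M\mathbf p=c_0^2\mathscr C\bq,\qquad \mathbf p(0)=\dot{\mathbf p}(0)=0 .
\]
For $\bq=\qid$, this is the initial value problem solved by $\mathbf p_r$.
\end{proof}

Since $|x-y_\alpha|^{-1}$ is square integrable on $\Omega$ and $H_M$ has finite dimension, we also have
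\begin{equation}\label{eq:ws}
 \sup_{t\le T}\|P_{I_M}\pws[\bq](t)\|_{H^1(\Omega)}\le C\|\bq\|_{L^\infty(0,T)} .
\end{equation}

\section{Bubble Dynamics and the Fixed-Time Gain}\label{s:gain}

Continue $\bl\in\X$ beyond $T$ by its Taylor polynomial of degree nine, multiplied by a fixed cutoff. By causality, this changes no solution on $[0,T]$. The extension is $C^9$ and supported in $[0,T+1]$, so integration by parts gives
\begin{equation}\label{eq:decay}
 |\widehat\bl(s)|\le C|s|^{-9}\|\bl\|_{\X},\qquad \Re s\ge1 .
\end{equation}

\subsection{The Delayed System}

The following is a variant of \cite[Lemma~6.4]{MS}.

\begin{proposition}\label{p:delay}
Under Assumptions~\ref{a:mat} and~\ref{a:geo}, $\|\Te\bl\|_{L^\infty(0,T)}\le C\eps\|\bl\|_{\X}$ for every $\bl\in\X$.
\end{proposition}

\begin{proof}
Let $\Re s\ge1$ and $\omega=d_i^{-1/2}$. Then $|s|\le(1+\omega)|s\pm i\omega|$, and so
\[
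 |Z_{ii}(s)|=d_i\,|s-i\omega|\,|s+i\omega|\,|s|^{-2}\ge c .
\]
The other entries of $Z(s)$ are $O(h)$, whence $\|Z(s)^{-1}\|\le C$. Also $\|\Gt(s)\|\le C$. By \eqref{eq:decay}, the inverse Laplace transform of $Z^{-1}\Gt\widehat\bl$ is a causal $C^2$ solution of \eqref{eq:delay}, bounded on $[0,T]$ by $C\|\bl\|_{\X}$. It is the only solution: on successive intervals shorter than the least delay, \eqref{eq:delay} is an ordinary differential equation. Multiplying by $\eps B_{\rm out}\Ab$ finishes the proof.
\end{proof}

\subsection{The Transmission Problem}

\begin{proposition}\label{p:phys}
Under Assumptions~\ref{a:mat} and~\ref{a:geo}, $\sup_{t\le T}\|\Ob p^\eps(t)\|_{H^1(\Omega)}\le C\eps\|\bl\|_{\X}$ for every $\bl\in\X$.
\end{proposition}

\begin{proof}
The forcing in \eqref{eq:sc} stops after a finite time, and the energy is then constant. Thus $\|p^\eps(t)\|_{H^1(\R^3)}$ grows at most linearly, and $w=\widehat{p^\eps}(s)\in H^1(\R^3)$ is defined for $\Re s=1$. For such $s$, set
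\[
 a(f,v)=\int_{\R^3}\big(s^2\kappa^{-1}fv+\rho^{-1}\nabla f\cdot\nabla v\big),\qquad
 \|v\|_{s,E}^2=\int_E\big(|s|^2\kappa^{-1}|v|^2+\rho^{-1}|\nabla v|^2\big).
\]
Let $a_c$ be the same bilinear form with the background coefficients, and let $b=a-a_c$. The form $b$ is an integral over $D$, where $0\le\kappa^{-1}-\kappa_c^{-1}\le\kappa^{-1}\le C\eps^{-2}$, and likewise for $\rho$. Since $|D|\le C\eps^3$,
\begin{equation}\label{eq:b}
 |b(f,v)|\le\|f\|_{s,D}\|v\|_{s,D},\qquad
 \|v\|_{s,D}\le C\eps^{1/2}\sup_D\big(|s||v|+|\nabla v|\big).
\end{equation}

\noindent\textit{Step 1: Energy.}
Let $U=\sum_jG_s(\cdot,x_j^{\rm tr})\widehat\lambda_j(s)$ be the transform of $\uin$. The transducers stay away from $D$, so $\|U\|_{s,D}\le C\eps^{1/2}|s||\widehat\bl(s)|$. Equation \eqref{eq:sc} becomes
\begin{equation}\label{eq:weak}
 a(w,v)=-b(U,v),\qquad v\in H^1(\R^3).
\end{equation}
Since $\Re s=1$, we have $\Re\big(\bar s\,a(w,\bar w)\big)=\|w\|_{s,\R^3}^2$. Taking $v=\bar w$ therefore gives $\|w\|_{s,\R^3}\le|s|\,\|U\|_{s,D}$.

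\medskip\noindent\textit{Step 2: Duality.}
Let $\phi=\mathbf 1_{\Omega\setminus\overline D}\,\psi_k$ and $v(x)=\int G_s(x,y)\phi(y)\,dy$. Then $v\in H^2(\R^3)$ and $s^2\kappa_c^{-1}v-\rho_c^{-1}\Delta v=\phi$. The function $\phi$ is bounded, and $|x-y|^{-1}$ and $|x-y|^{-2}$ are locally integrable. Hence $|s||v|+|\nabla v|\le C|s|$, and $\|v\|_{s,D}\le C\eps^{1/2}|s|$. By \eqref{eq:weak},
\[
 \int_{\R^3}w\phi=a_c(w,v)=a(w,v)-b(w,v)=-b(U+w,v).
\]
Step~1 and \eqref{eq:b} now yield
\[
 \Big|\int_{\R^3}w\phi\Big|\le(1+|s|)\,\|U\|_{s,D}\|v\|_{s,D}\le C\eps|s|^3|\widehat\bl(s)| .
\]
The integral on the left is the Laplace transform of the $k$th coefficient of $\Ob p^\eps$. Inversion on $\Re s=1$, with \eqref{eq:decay}, bounds this coefficient by $Ce^T\eps\|\bl\|_{\X}$ on $[0,T]$.
\end{proof}

\section{The Collective Block from Two Contour Integrals}\label{s:block}

We fix $\ell$ and omit it from $V_\ell,W_\ell,S_\ell,R_\ell,V_{0,\ell},W_{0,\ell},\Delta_\ell$. Put $\zeta=s-s_\ell$ and $\Gamma=\partial\Delta$, and let $\Pi$ be the projection $V_0W_0^\top$. Recall that $\eps/h=\eps^p$.

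\begin{proposition}\label{p:block}
Under Assumptions~\ref{a:mat}--\ref{a:tun}, assertion (iii) of Theorem~\ref{thm:main} holds. Moreover, $\|S-s_\ell I\|+\|R\|\le C\eps$ and $\|R^{-1}\|\le C\eps^{-1}$.
\end{proposition}

\begin{proof}
\textit{Step 1: A comparison matrix.} Let
\[
 Z_0(s)=\bigoplus_\alpha\Big[\big(s^{-2}+\hw_{\tau(\alpha)}^{-2}\big)I+h(K_\alpha-\mu_\alpha I)\Big].
\]
Uniformly for $s\ne0$ in a bounded set,
\begin{equation}\label{eq:E}
 \|Z(s)-Z_0(s)\|\le C\eps .
\end{equation}
On the diagonal this is Assumption~\ref{a:tun}. For other entries within a cluster it follows from $|e^{-sd_{ij}/c_0}-1|\le Cd_{ij}$, and between clusters from $d_{ij}\ge c$.

By (P), $Z_0(s)$ is diagonal in a well-conditioned basis independent of $s$. Its eigenvalues are $s^{-2}+\hw_{\tau(\alpha)}^{-2}+h(\mu-\mu_\alpha)$, where $\mu$ runs over the spectrum of $K_\alpha$. On $\Delta$ we have $c|\zeta|\le|s^{-2}+\hw_\ell^{-2}|\le C|\zeta|$. So the eigenvalues with $\tau(\alpha)\ne\ell$ have modulus at least $c$. Those with $\tau(\alpha)=\ell$ and $\mu\ne\mu_\alpha$ have modulus at least $(g-Cr)h\ge gh/2$, for small $r$. The remaining ones equal $s^{-2}+\hw_\ell^{-2}$ and correspond to $\Pi$. Consequently $\|Z_0^{-1}\|\le C/h$ on $\Gamma$, and the only singularity of $Z_0^{-1}$ in $\Delta$ is a simple pole at $s_\ell$, with residue $\theta\Pi$, where $\theta=i\hw_\ell^3/2$. By \eqref{eq:E} and a Neumann series, $Z$ is invertible on $\Gamma$, and there
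\begin{equation}\label{eq:neu}
 \|Z_0^{-1}(Z-Z_0)\|\le C\eps^p,\qquad \|Z^{-1}-Z_0^{-1}\|\le C\eps/h^2 .
\end{equation}

\medskip\noindent\textit{Step 2: Formulas and bounds.}
Let $\Mo_k=\frac1{2\pi i}\oint_\Gamma\zeta^kZ(s)^{-1}ds$. The circle has radius $rh$, so \eqref{eq:neu} gives
\[
 \Mo_0=\theta\Pi+O(\eps^p),\qquad \Mo_1=O(\eps).
\]
Thus $\tR=W_0^\top\Mo_0V_0=\theta I+O(\eps^p)$ has a bounded inverse. Define
\begin{equation}\label{eq:form}
\begin{gathered}
 V=\Mo_0V_0\tR^{-1},\qquad W^\top=\tR^{-1}W_0^\top\Mo_0,\qquad X=W_0^\top\Mo_1V_0\tR^{-1},\\
 S=s_\ell I+X,\qquad R=\eps\tR .
\end{gathered}
\end{equation}
Then $W_0^\top V=W^\top V_0=I$, $V=V_0+O(\eps^p)$, $W=W_0+O(\eps^p)$ and $X=O(\eps)$. In particular, the bounds on $S$ and $R$ hold. Since $|z_i-y_\alpha|\le C\eps^p$ for $i\in\mathcal I_\alpha$,
\begin{equation}\label{eq:CB}
\begin{aligned}
 C_\ell^\eps&=-J_\ell\,\diag_{\alpha\in\mathcal N_\ell}\Big(\sum_i\widetilde C_iv_{\alpha,i}\Big)+O(\eps^p),\\
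 B_\ell^\eps&=\diag_{\alpha\in\mathcal N_\ell}\Big(\sum_iw_{\alpha,i}\Big)J_\ell^*\widetilde G_{\rm tr}(s_\ell)+O(\eps^p).
\end{aligned}
\end{equation}
The sums lie in $[c,C]$ by (P). With Assumption~\ref{a:acc}, this shows that the $n$ singular values of each matrix are at least $c$, which is the required conditioning.

\medskip\noindent\textit{Step 3: Identification with the block.}
For any collective block, integrating \eqref{eq:block} against $1$ and $\zeta$ gives $\eps\Mo_0=VRW^\top$ and $\eps\Mo_1=V(S-s_\ell I)RW^\top$. The normalizations then force \eqref{eq:form}. This proves uniqueness.

For existence, call a function regular if it is holomorphic near $\Delta$. For regular $f$, put $\Phi f=\frac1{2\pi i}\oint_\Gamma W_0^\top Z^{-1}f\,ds$. We claim that $Z^{-1}f$ is regular if $\Phi f=0$. Let $u$ be the sum of the negative powers of $\zeta$ in the Laurent series of $Z^{-1}f$ near $\Gamma$. Then $Zu=f-Z(Z^{-1}f-u)$ is regular, and
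\[
 u=Z_0^{-1}(Zu)-Z_0^{-1}(Z-Z_0)u .
\]
Consider the operation that deletes the nonnegative powers of $\zeta$ and multiplies the coefficient of $\zeta^{-1}$ by $I-\Pi$. Its norm on $L^2(\Gamma)$ is at most $C$. It fixes $u$ because $\Phi f=0$, and it annihilates $Z_0^{-1}(Zu)$ by Step~1. Hence $\|u\|_{L^2(\Gamma)}\le C\eps^p\|u\|_{L^2(\Gamma)}$ by \eqref{eq:neu}, and $u=0$.

Since $\Phi V_0=\tR$, the claim applies, column by column, to $f-V_0\tR^{-1}\Phi f$ for every regular matrix function $f$. Take $f=I$ and $f=\zeta V_0$, and integrate the resulting regular functions against $\zeta^k$. This gives
\[
 \Mo_k=\Mo_kV_0W^\top,\qquad \Mo_{k+1}V_0=\Mo_kV_0\tR^{-1}X\tR\qquad(k\ge0).
\]
Starting from $\Mo_0V_0=V\tR$, we obtain $\Mo_k=VX^k\tR W^\top$. As $\|X\|<rh$, the negative part of the Laurent series of $Z^{-1}$ is
\[
 \sum_{k\ge0}\zeta^{-k-1}\Mo_k=V(\zeta I-X)^{-1}\tR W^\top .
\]
So \eqref{eq:block} is regular.
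\end{proof}

\section{Finite-Time Realization and Proof of the Main Result}\label{s:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{p:ideal} gives (ii) and \eqref{eq:ideal}, and Proposition~\ref{p:block} gives (iii). Each of the two terms in (i) has norm at most $C\eps\|\bl\|_{\X}$, the first by Proposition~\ref{p:phys} and the second by \eqref{eq:ws} and Proposition~\ref{p:delay}. This proves (i).

Let $\bq\in\Vm$. The derivatives of $Q_\alpha$ of order at most $m$ vanish at zero. For $0\le j\le m+1$ and $0\le t\le T$, Taylor's formula gives
\[
 \big|\partial_t^j[Q_\alpha(\eps t)]\big|=\eps^j\big|Q_\alpha^{(j)}(\eps t)\big|
 \le\eps^j(\eps T)^{m+1-j}\big\|Q_\alpha^{(m+1)}\big\|_{L^\infty(0,T)} .
\]
By the Leibniz rule,
\begin{equation}\label{eq:flat}
 \|\bq\|_{C^{m+1}}\le C\eps^{m+1}\|\bq\|_{\Vm}.
\end{equation}
By Proposition~\ref{p:block}, $\Rc$ is a first-order differential operator with constant coefficients of size $O(\eps^{-1})$. Since $\bq\in C_+^m$ and $m\ge10$, we have $\Rc\bq\in\X$ and
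\begin{equation}\label{eq:cost}
 \|\Rc\bq\|_{\X}\le C\eps^{-1}\|\bq\|_{C^{10}}\le C\eps^m\|\bq\|_{\Vm}.
\end{equation}
The $\X$ norm dominates the $W^{2,\infty}$ norm. Proposition~\ref{p:delay} now gives
\[
 \|\Te\Rc\bq-\bq\|_{L^\infty(0,T)}\le C\eps\|\Rc\bq\|_{\X}+\|\bq\|_{L^\infty(0,T)}\le C\eps^{m+1}\|\bq\|_{\Vm},
\]
which completes (iv).

Finally, take $\bq=\qid$, so that $p_r=P_{I_M}\pws[\qid]$. By Proposition~\ref{p:phys} and \eqref{eq:ws},
\[
 \sup_{t\le T}\|\Ob p^\eps(t)-p_r(t)\|_{H^1(\Omega)}\le C\eps\|\Rc\qid\|_{\X}+C\|\qid\|_{L^\infty(0,T)} .
\]
Together with \eqref{eq:flat} and \eqref{eq:cost}, this is \eqref{eq:track}.
\end{proof}

\section{Sharpness of the Rate and the Slow Time Scale}\label{s:extra}

\subsection{Optimality of the Fixed-Time Exponent}

\begin{proposition}
Under the hypotheses of Theorem~\ref{thm:main}, there is a nonzero admissible target $p_r$, independent of $\eps$, such that every control in $\X$ gives
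\[
 \sup_{t\le T}\|\Ob p^\eps(t)-p_r(t)\|_{H^1(\Omega)}\ge1\ge c\,\eps^{m+1}\|\qid\|_{\Vm}.
\]
\end{proposition}

\begin{proof}
Let $t_0$ be the smaller of $T$ and $\min_j\dist(x_j^{\rm tr},\Omega)/c_0$. For every control, the right side of \eqref{eq:sc} vanishes up to time $t_0$, and so does $p^\eps$. Choose $\chi\in C_c^\infty(0,t_0)$ with $\max|\chi|=1$ and a unit vector $\mathbf e$ with $\Lambda_M\mathbf e=\hw_1^2\mathbf e$. For $\mathbf p_r(t)=e^{i\hw_1t}\chi(t)\mathbf e$, the error is at least $1$. This target is admissible, with
\[
 F_1(\sigma)=(2i\hw_1\chi'+\chi'')(\sigma/\eps)\,\mathbf e,\qquad F_\ell=0\quad(\ell>1).
\]
By \eqref{eq:ideal}, $\|\qid\|_{\Vm}\le C\|\bm f\|_{\Fm}\le C\eps^{-m-1}$.
\end{proof}

\subsection{Resonant Realization in the Delayed Model}

A source $\bq\in\Vm$ and its control \eqref{eq:control} are defined by the same formulas for $0\le t\le T/\eps$. On this interval the whole envelope is sampled, so $\bq$ need not be small compared with $\|\bq\|_{\Vm}$. The next estimate concerns \eqref{eq:delay} only. We make no claim about the transmission problem on this time scale.

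\begin{proposition}\label{p:slow}
Under Assumptions~\ref{a:mat}--\ref{a:tun}, for $m\ge10$ and $\bq\in\Vm$,
\[
 \|\Rc\bq\|_{L^\infty(0,T/\eps)}\le C\|\bq\|_{\Vm},\qquad
 \|\Te\Rc\bq-\bq\|_{L^\infty(0,T/\eps)}\le C\eps^p\|\bq\|_{\Vm}.
\]
\end{proposition}

\begin{proof}
By linearity, assume that $\bq(t)=e^{s_\ell t}J_\ell\bQ(\eps t)$. Extend $\bQ$, as in Section~\ref{s:gain}, to a $C^m$ function supported in $[0,T+1]$. Then $|\widehat\bQ(z)|\le C|z|^{-m}\|\bq\|_{\Vm}$ for $\Re z\ge1$. In the notation of Section~\ref{s:block}, the matrix $A=X/\eps$ is bounded, and
\[
 (\Rc\bq)(t)=e^{s_\ell t}(B_\ell^\eps)^\dagger\tR^{-1}\big[(\partial_\sigma-A)(C_\ell^\eps)^\dagger J_\ell\bQ(\sigma)\big]_{\sigma=\eps t}.
\]
This proves the first bound.

We next show that $\|\eps Z(s)^{-1}\|\le C$ for $\Re s\ge K\eps$, where $K\ge1+\|A\|$ is a large constant. For $|s|$ above a fixed bound, the diagonal entries of $Z$ have modulus at least $c$ and the others are $O(h)$. For $|s|$ below that bound, the eigenvalues of $Z_0$ have the form $s^{-2}+\omega^{-2}$ with $c\le\omega\le C$. Their modulus $|s-i\omega||s+i\omega|/|\omega s|^2$ is at least $c\,\Re s$. By \eqref{eq:E}, a Neumann series applies once $K$ is large.

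Put $s=s_\ell+\eps z$ with $\Re z=K$. The Laplace transform of $\Te\Rc\bq-\bq$ is $\eps^{-1}\mathcal E(z)\widehat\bQ(z)$, where
\[
 \mathcal E(z)=B_{\rm out}\Ab\,\eps Z(s)^{-1}\Gt(s)(B_\ell^\eps)^\dagger\tR^{-1}(zI-A)(C_\ell^\eps)^\dagger J_\ell-J_\ell .
\]
We claim that $\|\mathcal E(z)\|\le C\eps^p|z|^2$. For $|z|\ge r\eps^{-p}$, this follows from $\|\mathcal E(z)\|\le C|z|$. Otherwise $s\in\Delta$. The function \eqref{eq:block} is $O(\eps^p)$ on $\Gamma$, hence on $\Delta$ by the maximum principle. Thus
\[
 \eps Z(s)^{-1}=V(zI-A)^{-1}\tR W^\top+O(\eps^p),\qquad \Gt(s)=\Gt(s_\ell)+O(\eps|z|).
\]
Since $B_\ell^\eps(B_\ell^\eps)^\dagger=I$, substitution gives
\[
 \mathcal E(z)=\big(C_\ell^\eps(C_\ell^\eps)^\dagger-I\big)J_\ell+O(\eps^p|z|+\eps|z|^2).
\]
By \eqref{eq:CB}, the columns of $J_\ell$ lie within $O(\eps^p)$ of $\operatorname{Ran}C_\ell^\eps$. The first term is therefore $O(\eps^p)$, and the claim follows. Inversion on $\Re s=K\eps$ yields, for $t\le T/\eps$,
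\[
 |(\Te\Rc\bq-\bq)(t)|\le Ce^{K\eps t}\eps^p\int_{\Re z=K}|z|^2|\widehat\bQ(z)|\,|dz|\le C\eps^p\|\bq\|_{\Vm}.\qedhere
\]
\end{proof}

Restricted to $[0,T]$, this gives a second proof of the realization error bound in the form stated in \cite{MS}. It does not use the smallness estimate \eqref{eq:flat}.

\end{document}
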